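\documentclass[draftclsnofoot, onecolumn, journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\Vf}{V_{\mathrm{fly}}}
\DeclareMathOperator{\loss}{loss}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\title{Myopic Control Is Asymptotically Minimax Optimal for Reach-Avoid Problems with Unknown Lipschitz Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

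\begin{document}
\maketitle

\begin{abstract}
This paper asks how much can be guaranteed in a finite-horizon reach-avoid problem when the dynamics are unknown and the system is run only once. The system is control-affine and fully observed. It depends on an unknown function of the state, for which we know only a Lipschitz constant $M_1$ and a compact set of possible values, connected by paths of bounded length. We prove that, as $M_1\to\infty$, the best worst-case outcome over all deterministic learning controllers converges to the lower value of a differential game. Myopic control with a memoryless goodness function attains that value to any precision. In the limit, therefore, no guarantee is gained by exploring or by remembering the dynamics. The advantage of general controllers is $O((\log\log M_1/\log M_1)^{1/6})$. We give an example in which it is at least of order $(\log M_1)^{-2}$ relative to the game value, so that no polynomial rate of convergence is possible. The main tool is an adversary that builds a single time-invariant system during the run by accounting for its losses on many time scales at once.
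\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} vehicle that is damaged in operation has one chance to reach safety, and whatever it learns about its new dynamics must be learned along the way. For this situation, Ornik, Israel, and Topcu \cite{OIT} proposed \emph{myopic control}. The controller estimates the currently available velocities by perturbing its input, selects the one ranked highest by a \emph{goodness function}, and then discards the estimate. They proved that this instantaneous choice is nearly optimal. They left open how the goodness function should be chosen, and how the result relates to the reach-avoid problem that the vehicle actually needs to solve. In particular, a more careful controller might explore, draw a map, and retreat from regions that turn out to be unfavorable. Could it guarantee more?

Subsequent research has concentrated on what particular methods can achieve. Side information is used in \cite{Dje} to enclose reachable sets and to bound the suboptimality of one-step decisions. The papers \cite{Orn,SO} underapproximate the \emph{guaranteed reachable set}, made of the states that are reachable under every consistent model, and \cite{Meng,SMO} design controllers that move within such underapproximations. Another approach treats an unknown function of the state as a time-varying disturbance and solves a differential game \cite{Fis19,Ton}. These results are sufficient conditions for success, and do not limit what a different learning controller could do. Exact limits of feedback are known for certain scalar problems \cite{XG,Ho}, but with different objectives.

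The closest earlier results come from differential games. Kryazhimskii \cite{Kry} and Serkov \cite{Ser} showed that controllers with memory attain exactly the value of nonanticipative strategies when the disturbance lies in an unknown compact set of functions. Barron, Evans, and Jensen \cite{BEJ} studied games in which one input is Lipschitz in time, including the limit of large Lipschitz constants. In all these works the unknown is a function of \emph{time}, so an adversary is not bound by what it did when the trajectory last visited the same state. Unknown dynamics are a function of the \emph{state}. Every value that the adversary reveals is permanent, and the controller can come back and use it.

We prove that this difference disappears in the limit of weak regularity assumptions. Suppose that the only prior information on the unknown function is a Lipschitz constant $M_1$ and a compact set of possible values, connected by paths of bounded length. Let $\Vf(M_1)$ be the smallest reach-avoid cost that a deterministic controller can guarantee in one run over a fixed horizon, and let $V_0$ be the lower value of the game against a time-varying disturbance. Then, for large $M_1$,
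\begin{equation}
\label{main}
V_0-C\left(\frac{\log\log M_1}{\log M_1}\right)^{1/6}\leq \Vf(M_1)\leq V_0 .
\end{equation}
The algorithm of \cite{OIT} guarantees $V_0$ to any precision, with a goodness function that is memoryless, linear in the velocity, and independent of $M_1$. We assume no controllability, no convexity of the uncertainty, and no Isaacs condition. We also show that a logarithmic rate in \eqref{main} is unavoidable.

The upper bound combines \cite{OIT} with the aiming constructions of \cite{KS,CLS}. Our main contribution is the lower bound. It cannot be obtained from one worst-case model, because in our example every model is easy to control once it is known. As in lower bounds for online navigation \cite{PY}, we instead build the system in response to the controller. Such an adversary can be made to lose ground whenever it changes its choice next to territory that is already fixed. We show that it can recover half of these losses on every time scale at which the trajectory is nearly straight. A trajectory of bounded speed is nearly straight at most scales, which is the basic principle of quantitative differentiation \cite{Jon,Che}.

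The paper is organized as follows. Section \ref{probdef} defines the problem, and Section \ref{myop} recalls myopic control. Section \ref{good} constructs the goodness function. Section \ref{adv} describes the adversary, and Section \ref{bounds} derives \eqref{main}. Section \ref{expl} presents the example. Sections \ref{fut} and \ref{conc} contain open questions and concluding remarks. Technical proofs are given in Appendices \ref{appa} and \ref{appb}.

\emph{Notation.} The Euclidean norm is $\|\cdot\|$, the $1$-norm is $\|\cdot\|_1$, and $e_j$ are the standard basis vectors. We write $s_+=\max\{s,0\}$, and $|B|$ for the length of an interval $B$. Inequalities between vectors are componentwise. Constants $C,C_0,C_1$ depend only on the data $F,\cA,\ell,b,x_0,T$ of Section \ref{probdef}, and never on $M_1$ or on the controller. The value of $C$ may change between occurrences.

\section{Problem Definition}
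\label{probdef}

We consider the system
\begin{equation}
\label{sys}
\dot x=F\big(x,u,w(x)\big),\qquad x(0)=x_0,\qquad F(x,u,a)=f(x,a)+\sum_{i=1}^m g_i(x,a)u_i,
\end{equation}
where $x\in\RR^n$ and $u\in\cU=[-1,1]^m$. The map $F$ is known. The function $w:\RR^n\to\cA$ is unknown, and takes values in a known compact subset $\cA$ of a Euclidean space. We denote by $\cW(M_1)$ the set of all such $w$ with Lipschitz constant at most $M_1$. The following assumptions hold throughout.
\begin{enumerate}[label=A\arabic*]
\item There are $M_0,K>0$ such that $\|F\|\leq M_0$ and $\|F(x,u,a)-F(x',u,a')\|\leq K(\|x-x'\|+\|a-a'\|)$.
\item There is a point $a_*\in\cA$ joined to every $a\in\cA$ by a path $\gamma_a:[0,1]\to\cA$, with $\gamma_a(0)=a_*$ and $\gamma_a(1)=a$. These paths have a common Lipschitz constant.
\end{enumerate}
Assumption A2 holds for convex sets and for compact connected smooth manifolds. The setting of \cite{OIT} corresponds to $F(x,u,a)=a_0+\sum a_iu_i$, with each $a_i$ in a ball. Other choices of $F$ and $\cA$ express side information, such as known kinematic equations or bounds on the effectiveness of an actuator.

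The target is $\cT=\{\ell\leq0\}$ and the bad set is $\cB=\{b>0\}$, where $\ell,b:\RR^n\to\RR$ are $1$-Lipschitz, for instance signed distances. For a horizon $T>0$, the cost of a trajectory $\phi$ is
$$P_T(\phi)=\min_{t\in[0,T]}\max\Big\{\ell(\phi(t)),\ \max_{s\in[0,t]}b(\phi(s))\Big\}.$$
Thus $P_T(\phi)\leq0$ exactly when $\phi$ reaches $\cT$ by time $T$ without having entered $\cB$, and $|P_T(\phi)|$ is the margin of success or failure. The task ends on arrival. Unlike \cite{OIT}, we do not ask the system to remain in $\cT$ afterwards.

A single run reveals the dynamics only where the system has been. We impose no other restriction on learning.

\begin{definition}
\label{ctrl}
A \emph{controller with sensing radius} $R\geq0$ is a map $\pi$ that assigns to each $w\in\cW(M_1)$ a measurable input $\pi[w]:[0,T]\to\cU$, with trajectory $\phi^{\pi,w}$, subject to the following condition. If $w'=w$ at all points within distance $R$ of $\phi^{\pi,w}([0,t])$, then $\pi[w']=\pi[w]$ almost everywhere on $[0,t]$.
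\end{definition}

In that situation the two trajectories also agree on $[0,t]$, by uniqueness of solutions. Radius $R=0$ already includes every deterministic causal rule based on state observations whose closed loop is well posed, whatever its memory or computing power.

\begin{problem}[Reach-Avoid Problem on the Fly]
\label{prob}
Determine
$$\Vf(M_1)=\inf_\pi\ \sup_{w\in\cW(M_1)}P_T(\phi^{\pi,w}),$$
where $\pi$ ranges over controllers with sensing radius $0$, and find a controller that nearly attains this value.
\end{problem}

\section{Myopic Control}
\label{myop}

A goodness function assigns a number $G(\phi|_{[0,t]},v)$ to a past trajectory and a candidate velocity. It is \emph{memoryless} if it has the form $G(\phi(t),v)$. For such functions, the method of \cite{OIT} is as follows.

\begin{algorithm}[\cite{OIT}]
\label{algmy}
Fix $\varepsilon>0$ and $\delta\in(0,1]$. Start with $u^*=0$, and repeat this cycle.
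\begin{enumerate}[1.]
\item Set $u^0=u^*$ and $u^j=u^*\pm\delta e_j\in\cU$ for $j=1,\ldots,m$.
\item Apply each $u^j$ for time $\varepsilon$, and record the average velocity $\tilde v^j$ during that time.
\item Let $\tilde v$ be the affine map with $\tilde v(u^j)=\tilde v^j$ for $j=0,\ldots,m$.
\item Replace $u^*$ by a maximizer of $G(x,\tilde v(u))$ over $u\in\cU$, where $x$ is the current state.
\end{enumerate}
\end{algorithm}

Only $u^*$ is carried from one cycle to the next. Algorithm \ref{algmy} is a controller with sensing radius $0$.

\section{Optimal Goodness}
\label{good}

Replace $w(x)$ in \eqref{sys} by a measurable signal $a(\cdot)$ with values in $\cA$. A \emph{nonanticipative strategy} $\alpha$ maps such signals to inputs, so that signals which agree almost everywhere up to a given time yield inputs which do the same. The lower value of the resulting game is
$$V(s,x)=\inf_\alpha\ \sup_{a(\cdot)}P_s(\phi),\qquad \dot\phi=F(\phi,\alpha[a],a),\quad\phi(0)=x .$$
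We write $V_0=V(T,x_0)$. By definition, $V$ is nonincreasing in $s$, and
\begin{equation}
\label{basic}
b(x)\leq V(s,x)\leq V(0,x)=\max\{\ell(x),b(x)\}.
\end{equation}
The cost $P_s$ is $M_0$-Lipschitz in $s$ and, by Gr\"onwall's inequality, $e^{Ks}$-Lipschitz in the initial state. Hence $V$ has a Lipschitz constant $\Lambda\geq1$ on $\cY=[0,T+1]\times\RR^n$. Set
$$H(x,p)=\max_{a\in\cA}\min_{u\in\cU}\,p\cdot F(x,u,a).$$
This function is $M_0$-Lipschitz in $p$ and $K\|p\|$-Lipschitz in $x$. We use one result from the literature, stated here with time reversed.

\begin{theorem}[{\cite[Theorem 1]{Fis15}}]
\label{visc}
The function $V$ is the unique viscosity solution of
$\max\{\min\{H(x,\nabla_xV)-\partial_sV,\ \ell-V\},\ b-V\}=0$
with the initial value in \eqref{basic}. In particular, let $\psi$ be $C^1$ and let $y=(s,z)$ be an interior point of $\cY$.
\begin{enumerate}[(i)]
\item If $V-\psi$ has a local maximum at $y$ and $V(y)>b(z)$, then $\partial_s\psi(y)\leq H(z,\nabla_z\psi(y))$.
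\item If $V-\psi$ has a local minimum at $y$ and $V(y)<\ell(z)$, then $\partial_s\psi(y)\geq H(z,\nabla_z\psi(y))$.
\end{enumerate}
\end{theorem}

We would like a velocity to count as good when it decreases $V$ quickly. However, $V$ need not be differentiable, and it depends on the remaining time. For a small $\sigma>0$ and $s\in[0,T]$, we therefore introduce
\begin{equation}
\label{psi}
\Psi(s,x)=\min_{y\in\cY}\Big\{V(y)+\frac{\|(s,x)-y\|^2}{2\sigma}\Big\}+(4K\Lambda^2+1)\sigma s .
\end{equation}
Let $s(x)$ be the least $s\in[0,T]$ with $\Psi(s,x)\leq\Psi(T,x_0)+\sigma$. Choose a minimizer $y=(s',z)$ in \eqref{psi} at $(s(x),x)$, and put $p(x)=(x-z)/\sigma$. If no such $s$ exists, put $s(x)=\infty$ and $p(x)=0$. Our goodness function is
\begin{equation}
\label{G}
G(x,v)=-p(x)\cdot v .
\end{equation}
It is computed before the run and does not involve $M_1$.

\begin{theorem}
\label{upper}
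Let $\sigma$ be sufficiently small. For every $M_1$ there is $\varepsilon_0>0$ such that Algorithm \ref{algmy}, with goodness function \eqref{G}, $\varepsilon\leq\varepsilon_0$, and $\delta=\sqrt\varepsilon$, achieves $P_T\leq V_0+C\sigma$ for all $w\in\cW(M_1)$.
\end{theorem}

The proof is in Appendix \ref{appa}.

\begin{example}
Suppose that the actuators are rotated in an unknown, state-dependent way, so that $\dot x=w(x)u$ with $\cA=SO(n)$ and $n\geq2$. Then $H(x,p)=-\min_a\|a^\top p\|_1=-\|p\|$. By uniqueness in Theorem \ref{visc}, $V$ is the value for the known system $\dot x=u$, $\|u\|\leq1$. Myopic control thus does as well as a shortest path traversed at unit speed, up to any prescribed margin.
\end{example}

\section{Adversary Algorithm}
\label{adv}

We now fix an arbitrary controller and construct a function $w$ on which its cost is not much below $V_0$. From here on, $\sigma$ is sufficiently small in terms of the problem data, and $J\geq\sigma^{-6}$ is an integer.

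\subsection{Barriers}

We first approximate the region in which the disturbance wants to keep the state by a finite union of sets $\{q_i\geq0\}$. Each of them can be defended where it forms the boundary of the union.

\begin{lemma}
\label{barr}
There are finitely many $C^1$ functions $q_i:[0,T]\times\RR^n\to\RR$, $i\in I$, and a finite set $\cA_0\subseteq\cA$ with the following properties.
\begin{enumerate}[(i)]
\item Each $q_i(t,x)$ is nondecreasing in $t$, is $C$-Lipschitz, and has a $(C/\sigma)$-Lipschitz gradient.
\item $\max_iq_i(0,x_0)\geq0$.
\item If $q_i(t,x)\geq-\sigma^3$, then $\max\{\ell(x),b(x)\}\geq V_0-C_0\sigma$.
\item Let $t\leq T-6\sigma$, $\|x-x_0\|\leq M_0T$, and $b(x)<V_0-C_0\sigma$. If $-\sigma^3\leq q_i(t,x)\leq\max_kq_k(t,x)\leq\sigma^3$, then there is $a\in\cA_0$ with
$$\partial_tq_i(t,x)+\nabla_xq_i(t,x)\cdot F(x,u,a)\geq\sigma\quad\text{for all }u\in\cU .$$
\end{enumerate}
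\end{lemma}

By a \emph{path} we mean an $M_0$-Lipschitz map $\phi:[0,T]\to\RR^n$ with $\phi(0)=x_0$. We fix a constant $L$, depending only on the problem data, such that each $q_i$ is $L$-Lipschitz and $t\mapsto q_i(t,\phi(t))$ is $L$-Lipschitz for every path.

\subsection{Allowances}

A time-varying disturbance can apply Lemma \ref{barr}(iv) whenever it needs to. Our adversary cannot, since the controller may cross barrier $i$ through territory that was fixed while another barrier was being defended. The adversary must then retreat from $\{q_i\geq0\}$ to $\{q_i+c_i\geq0\}$. We keep track of these retreats as follows.

For $j=0,\ldots,J$, divide $[0,T]$ into closed intervals of length $h_j=TJ^{j-J}$, called \emph{blocks of level} $j$. A block $B$ starts at time $t_B$. If its level is positive, it consists of $J$ blocks of the next lower level, called its \emph{children}.

\begin{definition}
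\label{allow}
Fix a path $\phi$. A vector $c\in[0,\infty)^I$ \emph{covers} a set of times if $\max_i\{q_i(t,\phi(t))+c_i\}\geq0$ on that set. Each block $B$ receives an \emph{allowance} $c^B$ and an \emph{increment} $\Delta^B$ by these rules.
\begin{enumerate}[(i)]
\item The allowance of $[0,T]$ is $0$.
\item $\Delta^B$ is a nonnegative vector of least $1$-norm such that $c^B+\Delta^B$ covers $B$. Ties are broken lexicographically.
\item If $B$ has children $B_1,\ldots,B_J$, in order, then $c^{B_1}=c^B$ and $c^{B_{k+1}}=c^{B_k}+\Delta^{B_k}$.
\end{enumerate}
We write $\loss(B)=\|\Delta^B\|_1$. The \emph{slack} of index $i$ at $B$ is $q_i(t_B,\phi(t_B))+c_i^B$.
\end{definition}

By induction, $c^B$ covers $[0,t_B]$ and depends only on $\phi|_{[0,t_B]}$. When a block ends, the increments of its children are canceled and replaced by the single increment $\Delta^B$. This lets the adversary take back retreats that were unnecessary in hindsight.

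\subsection{Dynamics}

Put $\rho=h_0/(4J)$ and partition $\RR^n$ into a grid of cubes of diameter $\rho$, called \emph{cells}. A \emph{labeling} $\lambda$ assigns an element of $\cA_0$ to each cell. Let $\zeta$ be a smooth probability density supported in the ball of radius $\rho$, with $\int\|\nabla\zeta\|\leq C/\rho$. Let $\theta_a$ be the convolution of $\zeta$ with the indicator of the cells labeled $a$. Fix a smooth $\chi:[0,1]\to[0,1]$ that vanishes on $[0,2/3]$ and has $\chi(1)=1$. Since $\sum_a\theta_a=1$, we may define
$$w_\lambda(x)=\begin{cases}\gamma_a\big(\chi(\theta_a(x))\big)&\text{if }\theta_a(x)>1/2\text{ for some }a,\\ a_*&\text{otherwise.}\end{cases}$$
Near any point, either the first formula holds with a fixed $a$, or $w_\lambda\equiv a_*$. Hence $w_\lambda$ is $(C/\rho)$-Lipschitz, and it is smooth if the paths $\gamma_a$ are. The value $w_\lambda(x)$ depends only on the labels of the cells within distance $\rho$ of $x$, and it equals $a$ when all of them are $a$.

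Assume that $M_1$ is large enough that every $w_\lambda$ lies in $\cW(M_1)$, and let $\pi$ have sensing radius at most $\rho$.

\begin{algorithm}[Adversary]
\label{algadv}
Start with a constant labeling $\lambda$. For each block $B=[t,t+h_0]$ of level $0$, in order, do the following.
\begin{enumerate}[1.]
\item Let $\phi=\phi^{\pi,w_\lambda}$, and compute $c^B$ from $\phi|_{[0,t]}$.
\item If $\|c^B\|_1>\sigma^3$, or $b(\phi(t))\geq V_0-C_0\sigma$, or $t>T-6\sigma$, then stop and return $w=w_\lambda$ and $\tau=t$.
\item Let $i$ have the largest slack at $B$. If that slack is below $Lh_0$, take $a$ from Lemma \ref{barr}(iv) at $(t,\phi(t))$. Otherwise take any $a\in\cA_0$.
\item Give label $a$ to every cell at distance more than $2\rho$ from $\phi([0,t])$.
\end{enumerate}
\end{algorithm}

Lemma \ref{barr}(iv) does apply in line 3. The largest slack is nonnegative, so $q_i\geq-\sigma^3$, and every $q_k$ is below $Lh_0\leq\sigma^3$. Line 4 leaves $w_\lambda$ unchanged within distance $\rho$ of $\phi([0,t])$, so it does not alter the trajectory up to time $t$. Finally, the algorithm always stops in line 2, because $h_0<6\sigma$.

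\section{Performance Bounds}
\label{bounds}

\subsection{Losses}

We need to show that the first stopping condition in Algorithm \ref{algadv} never occurs. Call a path \emph{resisted} if every block of level $0$ either has loss at most $Lh_0/J$, or has two distinct indices with slack at least $-2Lh_0$. Along such a path, substantial losses occur only where two barriers meet.

\begin{lemma}
\label{base}
If Algorithm \ref{algadv} returns $w$ and $\tau$, then the path $t\mapsto\phi^{\pi,w}(\min\{t,\tau\})$ is resisted.
\end{lemma}

This alone does not bound the total loss, because the controller may spend all of its time pushing at the corner between two barriers. However, if it pushes along a straight line, then both barriers retreat, although the retreat of either one would have covered the line. Half of the loss can then be recovered. To quantify straightness, define
$$\eta(B)=\frac{4L|B|}{J}+\max_{i\in I}\ \min_{r\text{ affine}}\ \max_{t\in B}\,|q_i(t,\phi(t))-r(t)| .$$

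\begin{lemma}
\label{half}
For a resisted path and a block $B$ with children $B_1,\ldots,B_J$,
$$\loss(B)\leq\frac12\sum_{k=1}^J\loss(B_k)+23\,\eta(B).$$
\end{lemma}

The constants in Lemma \ref{half} do not depend on the number of barriers. Summing it over all blocks and levels gives the required bound.

\begin{lemma}
\label{total}
There is $C_1\geq1$ such that $\|c^B\|_1\leq C_1/\sqrt J$ for every resisted path and every block $B$.
\end{lemma}

Lemmas \ref{barr} and \ref{base}--\ref{total} are proved in Appendix \ref{appa}.

\subsection{Optimality}

We can now state the central result.

\begin{theorem}
\label{lower}
Assume A1 and A2. For every sufficiently large $M_1$ there is a finite set $\cW_0\subseteq\cW(M_1)$ such that every controller $\pi$ with sensing radius at most $1/M_1$ satisfies
$$\max_{w\in\cW_0}P_T(\phi^{\pi,w})\geq V_0-C\left(\frac{\log\log M_1}{\log M_1}\right)^{1/6}.$$
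If the paths $\gamma_a$ are smooth, so are the elements of $\cW_0$.
\end{theorem}

\begin{proof}
Take $\sigma^6=3C_1^2\log\log M_1/\log M_1$ and $J=\lceil C_1^2\sigma^{-6}\rceil$. For large $M_1$ we have $J\leq\log M_1/(2\log\log M_1)$. Therefore $1/\rho=4J^{J+1}/T\leq C\sqrt{M_1}\log M_1$, so that $\rho\geq1/M_1$ and every $w_\lambda$ belongs to $\cW(M_1)$. Let $\cW_0$ consist of those $w_\lambda$ for which all cells at distance more than $M_0T+2\rho$ from $x_0$ share one label. This set is finite and contains every possible output of Algorithm \ref{algadv}.

Let the algorithm return $w$ and $\tau$, and write $\phi=\phi^{\pi,w}$. By Lemmas \ref{base} and \ref{total}, the allowance at time $\tau$ has $1$-norm at most $\sigma^3$. It covers $[0,\tau]$, so Lemma \ref{barr}(iii) gives $\max\{\ell(\phi(t)),b(\phi(t))\}\geq V_0-C_0\sigma$ for $t\leq\tau$. Moreover, the algorithm must have stopped because $b(\phi(\tau))\geq V_0-C_0\sigma$ or because $\tau>T-6\sigma$. In either case $P_T(\phi)\geq V_0-(C_0+6M_0)\sigma$.
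\end{proof}

Theorems \ref{upper} and \ref{lower} together prove \eqref{main}, and solve Problem \ref{prob} in the limit $M_1\to\infty$. They also locate the shortest arrival time that can be guaranteed. Put
$$T^-=\inf\{s\geq0:V(s,x_0)\leq0\},\qquad T^+=\inf\{s\geq0:V(s,x_0)<0\}.$$

\begin{corollary}
If $T>T^+$, there is one memoryless goodness function with the following property. For every $M_1$, Algorithm \ref{algmy} with suitable $\varepsilon$ and $\delta$ reaches $\cT$ by time $T$ while avoiding $\cB$, for all $w\in\cW(M_1)$. If $T<T^-$ and $M_1$ is sufficiently large, no controller with sensing radius $0$ does so.
\end{corollary}

\begin{proof}
In the first case $V_0<0$, and Theorem \ref{upper} applies. In the second case $V_0>0$, and Theorem \ref{lower} applies.
\end{proof}

The two thresholds coincide unless the monotone function $V(\cdot,x_0)$ vanishes on an interval. If a common constant is subtracted from $\ell$ and $b$, this happens for at most countably many values of that constant.

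\begin{remark}
\label{rand}
Suppose that the controller is drawn at random. Since $\cW_0$ is finite, some fixed $w\in\cW_0$ forces the cost in Theorem \ref{lower} with probability at least $1/|\cW_0|$. The lower bound therefore also applies to guarantees that hold with probability one.
\end{remark}

\section{Value of Exploration}
\label{expl}

The convergence in \eqref{main} is slow, and we now show that it has to be. Write $[s]=\min\{1,s_+\}$, take $\cA=[0,1]$, and consider
\begin{equation}
\label{ex}
\dot x_1=\max\{w(x),[x_3]\}\,u_1,\qquad \dot x_2=\max\{1-w(x),[x_3]\}\,u_2,\qquad \dot x_3=u_3 ,
\end{equation}
with $\ell(x)=-\min\{x_1,x_2\}$, $b(x)=\min\{x_1,x_2,x_3+1\}$, $x_0=(-1,-1,1)$, and $T=12$. The vehicle moves freely at height $x_3=1$. To get inside the target it must pass beneath an obstacle, where its authority is divided between the two horizontal directions in an unknown way.

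\begin{theorem}
\label{exthm}
For system \eqref{ex}, the following hold.
\begin{enumerate}[(i)]
\item $V_0\geq0$.
\item For every Lipschitz $w$, some input achieves $P_T\leq-1$.
\item $\Vf(M_1)\leq-1/(C\log^2M_1)$ for all sufficiently large $M_1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{appb}. By (i) and (iii), the error in \eqref{main} cannot be replaced by any negative power of $M_1$. The controller behind (iii) sends out probes of many different lengths and repeatedly retraces its steps.

By (i), (ii), and Theorem \ref{lower}, every consistent model admits a safe trajectory with margin $1$, while the margin that a single controller can guarantee tends to $0$. Guaranteed reachability in the sense of \cite{Orn}, here with an obstacle, is thus strictly weaker than reachability on the fly.

\section{Future Work}
\label{fut}

Several questions remain open.
\begin{itemize}
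\item The worst-case rate in \eqref{main} is logarithmic, but our upper and lower bounds on it have exponents $1/6$ and $2$. We do not know the correct exponent.
\item Remark \ref{rand} gives no useful bound on expected cost. Randomized controllers may have a different limiting value.
\item The adversary needs the freedom to vary $w$ with every coordinate of the state. Side information such as symmetry, or a finite-dimensional parametrization, lies outside our results.
\item The proof uses the fact that returning to a state at a later time is no advantage. This fails when the goal is to survive for as long as possible, as in the avoid problem of \cite{OIT}.
\item Computing \eqref{G} requires solving a Hamilton--Jacobi equation, which is expensive in high dimension. It would be useful to know when simpler goodness functions suffice.
\end{itemize}

\section{Conclusion}
\label{conc}

We studied finite-horizon reach-avoid control in a single run, when the unknown part of the dynamics is limited only by a set of possible values satisfying A2 and by a Lipschitz constant. As that constant grows, the best guaranteed cost converges to the lower value of a differential game. Myopic control attains this value to any precision, with a goodness function derived from the game. Exploration can improve on the game value by an inverse power of the logarithm of the Lipschitz constant, and this improvement always vanishes in the limit.

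\appendices

\section{Proofs of Performance Bounds}
\label{appa}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $h=(m+1)\varepsilon$ and $v_x(u)=F(x,u,w(x))$. We first bound the learning error, as in \cite{OIT}. Let $x$ be the state at the end of a cycle. The map $z\mapsto v_z(u)$ is $K(1+M_1)$-Lipschitz, so $\|\tilde v^j-v_x(u^j)\|\leq K(1+M_1)M_0h$. Every $u\in\cU$ is an affine combination of the $u^j$ whose coefficients have absolute sum at most $1+4m/\delta$. Hence $\|\tilde v(u)-v_x(u)\|\leq\nu$, where $\nu=C(1+M_1)\sqrt\varepsilon$. With $C$ large enough, the velocity during the next cycle is also within $\nu$ of $v_x(u^*)$. If that cycle ends at $x^+$ and $p=p(x)$, we obtain
\begin{equation}
\label{cycle}
p\cdot(x^+-x)\leq h\Big(\min_up\cdot v_x(u)+3\|p\|\nu\Big)\leq h\big(H(x,p)+3\|p\|\nu\big).
\end{equation}

A minimizer $y$ in \eqref{psi} satisfies $V(y)\leq V(s,x)$ and $\|y-(s,x)\|\leq2\Lambda\sigma$. Thus $|\Psi-V|\leq C\sigma$, and
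\begin{equation}
\label{level}
b(x)\leq V(s(x),x)\leq V_0+C\sigma\qquad\text{whenever }s(x)<\infty .
\end{equation}
Write $x^k=\phi(kh)$. By continuity of $\Psi$, we have $s(x^1)\leq T-h$ for small $h$. Suppose that $x=x^k$ and $s=s(x)$ satisfy
\begin{equation}
\label{far}
s\leq T-kh\qquad\text{and}\qquad V(s,x)<\ell(x)-2\Lambda\sigma .
\end{equation}
By \eqref{basic}, $V(s,x)\geq\ell(x)-\Lambda s$, so $s>2\sigma\geq h$. Let $y=(s',z)$ be the minimizer that defines $p(x)$, and put $(p_0,p)=((s,x)-y)/\sigma$. Then $\|p\|\leq2\Lambda$ and $V(y)<\ell(z)$. The latter inequality forces $s'>0$, and $s'<T+1$ because $\sigma$ is small. Theorem \ref{visc}(ii) gives $p_0\geq H(z,p)\geq H(x,p)-4K\Lambda^2\sigma$. Using the same $y$ in \eqref{psi} at $(s-h,x^{k+1})$, and then \eqref{cycle}, we find
\begin{align*}
\Psi(s-h,x^{k+1})-\Psi(s,x)&\leq-hp_0+p\cdot(x^{k+1}-x)+\frac{(1+M_0^2)h^2}{2\sigma}-(4K\Lambda^2+1)\sigma h\\
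&\leq h\Big(6\Lambda\nu+\frac{(1+M_0^2)h}{2\sigma}-\sigma\Big).
\end{align*}
This is nonpositive for small $\varepsilon$, so $s(x^{k+1})\leq T-(k+1)h$.

Since $s(\cdot)\geq0$, the second condition in \eqref{far} must fail at some first $k$ with $kh\leq T$. By \eqref{level}, $\ell(x^k)$ and $b(x^1),\ldots,b(x^k)$ are then at most $V_0+C\sigma$. Every state visited up to time $kh$ is within $M_0h$ of one of these points, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Lemma \ref{barr}]
On $\RR\times\RR^n$, let $\Phi(\xi_0,\xi)=2\Lambda\sqrt{\sigma^2+(\xi_0)_+^2+\|\xi\|^2}$. This function is $C^1$, $2\Lambda$-Lipschitz, and nondecreasing in $\xi_0$, and its gradient is $(2\Lambda/\sigma)$-Lipschitz. Put $\beta=7\Lambda(1+M_0)+10K\Lambda+2$ and $C_0=\beta T+\Lambda+7$. For $y\in\cY$, define
$$q_y(t,x)=V(y)-\Phi\big((T-t,x)-y\big)+\beta\sigma t-V_0+2\Lambda\sigma .$$
Let $I$ be a finite $\sigma^3/(3\Lambda)$-net of $\cY_0=[0,T]\times\{z:\|z-x_0\|\leq M_0T+1\}$ that contains $(T,x_0)$. Let $\cA_0$ be a finite $\sigma/(2K\Lambda)$-net of $\cA$. Property (i) is immediate, and (ii) holds because $q_{(T,x_0)}(0,x_0)=0$.

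Fix $(t,x)$, and write $\bar y=(T-t,x)$ and $\omega_y=\Phi(\bar y-y)/(2\Lambda)\geq\sigma$. Since $V$ is $\Lambda$-Lipschitz and nonincreasing in its first argument, $V(y)\leq V(\bar y)+\Lambda\omega_y$. At $(t,x)$ we therefore have
\begin{equation}
\label{compare}
q_y\leq q_{\bar y}+2\Lambda\sigma-\Lambda\omega_y,\qquad q_{\bar y}=V(\bar y)-V_0+\beta\sigma t .
\end{equation}
If $q_y\geq-\sigma^3$, then $V(\bar y)\geq V_0-C_0\sigma$. With \eqref{basic}, this proves (iii).

Now assume the hypotheses of (iv) for an index $y\in I$. By \eqref{compare}, the supremum of $q_{y'}$ over $y'\in\cY$ may be restricted to $\omega_{y'}\leq2\sigma$. Lowering a first coordinate of $y'$ that exceeds $T$ to $T$ does not decrease $q_{y'}$. The supremum may thus be taken over $\cY_0$. As $y'\mapsto q_{y'}$ is $3\Lambda$-Lipschitz, it is at most $2\sigma^3$.

Let $y^*=(s^*,z^*)$ maximize $q_{y'}-\|y'-y\|^2/\sigma$ over $y'\in\cY$. Comparison with $y'=y$ gives $q_{y^*}\geq-\sigma^3$ and $\|y^*-y\|\leq\sqrt3\,\sigma^2$. By \eqref{compare}, $\omega_{y^*}\leq5\sigma$. Hence $\|z^*-x\|\leq5\sigma$ and $0<T-t-5\sigma\leq s^*<T+1$. Also,
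$$V(y^*)\geq V_0-\beta\sigma T-\sigma^3>b(x)+5\sigma\geq b(z^*).$$
Theorem \ref{visc}(i) therefore applies at $y^*$ with $\psi(y')=\Phi(\bar y-y')+\|y'-y\|^2/\sigma$. Put $(p_0,p)=-\nabla\Phi(\bar y-y)$. Then
$$\|\nabla\psi(y^*)-(p_0,p)\|\leq(2\Lambda+2)\|y^*-y\|/\sigma\leq7\Lambda\sigma .$$
The Lipschitz bounds on $H$ give
$$p_0\leq H(x,p)+7\Lambda(1+M_0)\sigma+10K\Lambda\sigma=H(x,p)+(\beta-2)\sigma .$$
Since $\partial_tq_y=\beta\sigma-p_0$ and $\nabla_xq_y=p$, this means that $\partial_tq_y+H(x,\nabla_xq_y)\geq2\sigma$. Replacing the maximizer in $H$ by a nearest point of $\cA_0$ costs at most $\sigma$, which proves (iv).
\end{proof}

\begin{proof}[Proof of Lemma \ref{base}]
Let $\phi$ be the stopped path and let $B$ be a block of level $0$. If $t_B\geq\tau$, then $\phi$ is constant on $B$. Since $c^B$ covers $t_B$ and the $q_i$ are nondecreasing in time, $\loss(B)=0$.

Let $t_B<\tau$. Later relabelings do not alter the past, so up to the end of $B$ the path $\phi$ is the trajectory under the labeling $\lambda$ produced at $B$. Let $i$ and $a$ be as in line 3. If the slack of $i$ is at least $Lh_0$, then $\loss(B)=0$. We may therefore assume that $a$ comes from Lemma \ref{barr}(iv), and also that all other indices have slack below $-2Lh_0$. We must show that $\loss(B)\leq Lh_0/J$.

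Write $\Gamma=\phi([0,t_B])$. At distance more than $4\rho$ from $\Gamma$ we have $w_\lambda=a$. The left side of the inequality in Lemma \ref{barr}(iv) changes by at most $Ch_0/\sigma\leq\sigma$ along $\phi$ during $B$. Hence $q_i(t,\phi(t))$ is nondecreasing on any subinterval of $B$ during which $\phi$ stays more than $4\rho$ from $\Gamma$.

Fix $t\in B$. Let $t^*$ be the last time in $[t_B,t]$ at which $\phi$ is within $4\rho$ of $\Gamma$, say of the point $\phi(s)$ with $s\leq t_B$. Some index $k$ satisfies $q_k(s,\phi(s))+c^B_k\geq0$. By monotonicity in time,
$$q_k(t^*,\phi(t^*))+c_k^B\geq-4L\rho=-Lh_0/J .$$
The slack of $k$ is thus at least $-2Lh_0$, and so $k=i$. Since $q_i$ does not decrease along $\phi$ on $[t^*,t]$, we get $q_i(t,\phi(t))+c_i^B\geq-Lh_0/J$. Raising $c_i^B$ by $Lh_0/J$ therefore covers $B$.
\end{proof}

Before proving Lemma \ref{half}, we record four facts about a resisted path. Call a block $B$ \emph{contested} if two distinct indices have slack at least $-4L|B|$ at $B$.
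\begin{enumerate}[(a)]
\item We have $\loss(B)\leq L|B|$, as one can raise an index of nonnegative slack by that amount. Moreover, $\loss(B)$ is at most the total loss of its children, since $c^B$ plus their increments covers $B$.
\item If $B'\subseteq B$ are blocks, then $c^{B'}-c^B$ is a sum of increments of nonoverlapping blocks inside $B$. It is therefore nonnegative, with $1$-norm at most $L|B|$.
\item Suppose that $\Delta_i^B>0$. Then every slack at $B$ is at most $L|B|$, since otherwise $c^B$ would cover $B$. By minimality, $q_i(t,\phi(t))+c_i^B+\Delta_i^B\geq0$ for some $t\in B$. Hence the slack of $i$ is at least $-2L|B|$.
\item If $B$ is not contested, then $\loss(B)\leq L|B|/J$. Indeed, by (b), an index with slack below $-4L|B|$ at $B$ has slack below $-2L|B|$ at every block inside $B$. Since the path is resisted, every block of level $0$ inside $B$ then has loss at most $Lh_0/J$. Now apply (a).
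\end{enumerate}

\begin{proof}[Proof of Lemma \ref{half}]
Write $h=|B|/J$ and $\eta=\eta(B)$, and let $S$ be the total loss of the children. For each $i$, choose an affine function $r_i$ that is within $\eta-4Lh$ of $q_i(t,\phi(t))+c_i^B$ on $B$. For $t\in B$, let $Z(t)=c^{B'}-c^B$, where $B'$ is the last child with $t_{B'}\leq t$. Then $Z$ is nondecreasing and $\|Z\|_1\leq S$. Call $i$ \emph{falling} if $r_i$ has negative slope. We first establish four properties.
\begin{enumerate}[label=P\arabic*]
\item For every $t\in B$, some $i$ has $r_i(t)+Z_i(t)\geq-\eta$.
\item If a contested child starts at $t$, then two distinct indices satisfy this inequality.
\item If $t'<t''$ and no contested child starts in $(t',t'')$, then $\|Z(t'')-Z(t')\|_1\leq\eta$.
\item If $Z_i(t)>2\eta$, then $i$ is falling, $r_i(t)+Z_i(t)\leq\eta$, and there is $t_1\leq t$ with $r_k(t_1)\leq r_i(t_1)+2\eta$ for all $k$.
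\end{enumerate}
Property P1 holds because each child has loss at most $Lh$, and P2 follows from the definition of a contested block. In P3, the first child involved contributes at most $Lh$, and by (d) the others together contribute at most $Lh$.

For P4, let $t_1\leq t_2\leq t$ be the starting times of the first and last children that contribute positively to $Z_i(t)$. Since $Z_i(t_1)=0$, fact (c) gives $r_i(t_1)\geq-\eta$, and $r_k(t_1)\leq\eta$ for all $k$. Facts (c) and (a) at $t_2$ give $r_i(t_2)+Z_i(t)\leq\eta$. Thus $r_i(t_2)<-\eta\leq r_i(t_1)$, so $i$ is falling, and P4 follows.

Let $\bar r=\max_ir_i$. This function is convex, so $E=\{t\in B:\bar r(t)<-5\eta\}$ is an interval. On any subinterval of $B$ disjoint from $E$, the intervals $\{r_i<-5\eta\}$ have empty intersection. By Helly's theorem on the line, at most two of them already have empty intersection there. Such a subinterval is therefore covered by raising at most two coordinates of $c^B$ by $6\eta$ each. If $E$ is empty, we are done.

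Otherwise, let $t^-<t^+$ be the endpoints of $E$. Since $\bar r(t_B)\geq-\eta$, we have $\bar r(t^-)=-5\eta$, and any index attaining this value is falling. Put
$$d=\min\{-r_k(t^+):k\text{ is falling}\}\geq5\eta .$$
Raising a minimizing index by $d+\eta$ covers $[t_B,t^+]$, and the rest of $B$ costs at most $12\eta$. Hence
\begin{equation}
\label{lossd}
\loss(B)\leq d+13\eta .
\end{equation}

Let $t'$ be the last starting time of a contested child in $(t^-,t^+)$, or $t'=t^-$ if there is none. We claim that
\begin{equation}
\label{claim}
d\leq-r_k(t')+5\eta\qquad\text{for every falling }k .
\end{equation}
Take $i$ from P1 at time $t^+$. By P3, $Z_i(t')\geq-r_i(t^+)-2\eta\geq3\eta$. By P4 at time $t'$, the index $i$ is falling and
$$r_i(t')\leq\eta-Z_i(t')\leq r_i(t^+)+3\eta .$$
If the slope of $r_k$ is at least that of $r_i$, then $r_k(t')-r_k(t^+)\leq3\eta$, so $d\leq-r_k(t^+)\leq-r_k(t')+3\eta$. Otherwise $r_k-r_i$ is decreasing, and the last part of P4 gives $r_k(t')\leq r_i(t')+2\eta\leq r_i(t^+)+5\eta$. Then $d\leq-r_i(t^+)\leq-r_k(t')+5\eta$. This proves \eqref{claim}.

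If $t'=t^-$, apply \eqref{claim} to an index attaining $\bar r(t^-)$ to get $d\leq10\eta$. Otherwise $t'\in E$, and P2 gives two indices with $Z_k(t')\geq-r_k(t')-\eta>4\eta$. Both are falling by P4, and one of them has $Z_k(t')\leq S/2$. For that index, \eqref{claim} gives $d\leq S/2+6\eta$. In both cases, \eqref{lossd} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{total}]
Let $\phi_j$ be the piecewise affine interpolant of $\phi$ at the endpoints of the blocks of level $j$. Its derivative $\dot\phi_j$ is the average of $\dot\phi$ over each such block. The differences $D_j=\dot\phi_{j-1}-\dot\phi_j$ are therefore orthogonal in $L^2([0,T])$, and $\sum_j\int_0^T\|D_j\|^2\,dt\leq M_0^2T$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{energy}
\sum_{j=1}^J\int_0^T\|D_j\|\,dt\leq M_0T\sqrt J .
\end{equation}

Let $B$ have level $j\geq1$. On $B$,
$$\|\phi-\phi_j\|\leq\|\phi-\phi_{j-1}\|+\|\phi_{j-1}-\phi_j\|\leq M_0h_{j-1}+\int_B\|D_j\|\,dt .$$
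By Lemma \ref{barr}(i), the function $q_i(t,\phi_j(t))$ is within $Ch_j^2/\sigma$ of an affine function on $B$. Hence
$$\eta(B)\leq C\Big(\frac{h_j}{J}+\int_B\|D_j\|\,dt+\frac{h_j^2}{\sigma}\Big).$$
Let $S_j$ be the total loss of all blocks of level $j$. Lemma \ref{half} gives
$$S_j\leq\frac12S_{j-1}+C\Big(\frac1J+\int_0^T\|D_j\|\,dt+\frac{h_j}{\sigma}\Big).$$
We sum over $j=1,\ldots,J$, and use \eqref{energy} together with $S_0\leq LT$, $\sum_jh_j\leq2T$, and $1/\sigma\leq\sqrt J$. This yields $\sum_{j=1}^JS_j\leq C\sqrt J$. By (a), $S_j$ is nonincreasing in $j$, so $S_{J-1}\leq C/\sqrt J$. Finally, (b) shows that every allowance has $1$-norm at most $S_{J-1}+Lh_{J-1}\leq C/\sqrt J$.
\end{proof}

\section{Analysis of the Example}
\label{appb}

\begin{proof}[Proof of Theorem \ref{exthm}(i) and (ii)]
For (i), fix a strategy $\alpha$ and a step $h\in(0,1)$. At each time $kh$, let the disturbance choose $a=1$ if $x_2\leq x_1$ and $a=0$ otherwise, and hold this value for time $h$. Since $\alpha$ is nonanticipative, this defines a signal $a(\cdot)$. If a step begins with $x_3<-1$, then the smaller of $x_1,x_2$ is frozen during that step, so $\ell$ does not drop below its value at the start of the step.

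Suppose that $P_T\leq-\mu<0$, with the minimum in $P_T$ attained at time $t$. Let $kh\leq t$ be the last sampling time at which $x_3\geq-1$. There $b\leq-\mu$ forces $\ell\geq\mu$. Hence $\ell(\phi(t))\geq\mu-h$, and so $\mu\leq h/2$. Letting $h\to0$ proves (i).

For (ii), follow the input $u=(1,1,0)$ backward in time from $(1,1,-2)$. Both horizontal coordinates are nonincreasing, and their sum decreases at unit rate. Within time $4$ we arrive at a point $(z_1,z_2,-2)$ with $\min\{z_1,z_2\}=-1$ and $\max\{z_1,z_2\}\leq1$. Starting from $x_0$, the vehicle moves straight to $(z_1,z_2,1)$, descends, and follows this trajectory forward. This takes time at most $9$, keeps $b\leq-1$, and ends with $\ell=-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exthm}(iii)]
Let $\rho=1/(8M_1)$, let $D$ be a positive integer with $\rho D\leq1$, and put $\mu=\rho D/4$. We identify a \emph{site} $z\in\mathbb Z^2$ with the state $(-\mu+\rho z_1,-\mu+\rho z_2,-2)$. By Definition \ref{ctrl}, the controller may use the value of $w$ at its current state.

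\emph{Moves.} The \emph{arrow} at a site $z$ is $e_1$ if $w(z)\geq1/2$, and $e_2$ otherwise. A site is \emph{mixed} if $|w(z)-1/2|\leq1/8$. Adjacent sites with different arrows are both mixed. From any site, the vehicle can move to a neighbor along or against the arrow. From a mixed site, it can move to any of the four neighbors. By the Lipschitz bound, each such move takes time at most $4\rho$. It can be undone in the same time by reversing the input.

Let $q$ be a site, and let $z\leq q$ with $z\neq q$. Follow the arrows from $z$ until column $q_1$ or row $q_2$ is first met. Call $z$ \emph{$q$-right} in the first case and \emph{$q$-up} in the second. The vehicle can determine this type and return to $z$ in $2\|q-z\|_1$ moves.

If $z$ is $q$-right, then so is every site $(j,z_2)$ with $z_1\leq j\leq q_1$. Otherwise, the two arrow paths would cross the rectangle with corners $z$ and $q$ from left to right and from bottom to top. They would then share a site and coincide from there on, which is impossible.

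A \emph{$q$-fork} is a mixed site $p<q$ such that $p+e_1$ is $q$-right and $p+e_2$ is $q$-up. Every step below has a symmetric version with the coordinates exchanged.

\emph{Finding a fork.} Suppose that $p\leq z<q$, that $z$ is $q$-up, and that all sites $(j,p_2)$ with $z_1\leq j\leq q_1$ are $q$-right. Write $k=\|q-p\|_1$. We claim that, from $z$, the vehicle can reach a $q$-fork $p'\geq(z_1,p_2)$ in $O(k\log k)$ moves.

Walk from $z$, stepping by $e_1$ where the arrow is $e_1$ and by $-e_2$ where it is $e_2$, until column $q_1$ or row $p_2$ is met. The walk has at most $k$ steps and ends at a $q$-right site. Bisection along the walk, with $O(\log k)$ tests of $O(k)$ moves each, finds a $q$-up site $y$ that is followed by a $q$-right site $p'$. A step by $e_1$ follows an arrow and preserves the type. Hence $p'=y-e_2$, and the arrow at $y$ is $e_2$. The arrow at $p'$ must be $e_1$, since $p'$ and $y$ have different types. Thus $p'$ is a $q$-fork.

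\emph{Advancing a fork.} To \emph{advance a $q$-fork $p$ by $d$} means to travel from $p$ to a $q$-fork $p'\geq p$ with $\|p'-p\|_1\geq d$. Let $N(d)$ be the worst-case number of moves needed to advance by $d'$ when $q=p+(d'+1,d'+1)$, maximized over $1\leq d'\leq d$.

We have $N(1)\leq C$. Indeed, let $q=p+(2,2)$, and suppose that the arrow at $p+(1,1)$ is $e_1$. That site is then $q$-right. The $q$-up site $p+e_2$ must have arrow $e_2$, and is therefore a $q$-fork. If the arrow at $p+(1,1)$ is $e_2$, then $p+e_1$ is a $q$-fork. Both candidates can be tested in a bounded number of moves.

Next, let $p$ be a $q$-fork with $q\geq q'=p+(d+1,d+1)$, and write $k=\|q-p\|_1$. We claim that $p$ can be advanced by $d$ in
\begin{equation}
\label{extend}
N(d)+O(k\log k)
\end{equation}
moves. If $p$ is also a $q'$-fork, advance it by $d$ as a $q'$-fork, and stop if the result is a $q$-fork. In all remaining cases, the vehicle is at a mixed site $\tilde p$, with $p\leq\tilde p<q'$, that is a fork for exactly one of $q$ and $q'$. One of the sites $\tilde p+e_1$ and $\tilde p+e_2$ then has different types for $q$ and $q'$. By symmetry, assume that it is $q'$-right and $q$-up. Its arrows lead to a $q$-up site $z$ with $z_1=q_1'$ and $p\leq z<q$. Since $p+e_1$ is $q$-right, so are the sites to its right in row $p_2$. The fork-finding procedure now gives a $q$-fork $p'\geq(q_1',p_2)$, which proves the claim.

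Now let $d\geq2$ and $q=p+(d+1,d+1)$. Use \eqref{extend} to advance $p$ by $\lceil d/2\rceil$, and let $g$ be the actual progress. If $g<d$, the new fork $p'$ satisfies $p'+(d-g+1,d-g+1)\leq q$, so \eqref{extend} lets us advance it by $d-g$. Consequently $N(d)\leq2N(\lceil d/2\rceil)+Cd\log d$, and $N(d)=O(d\log^2d)$.

\emph{The controller.} Set $q=(D+1,D+1)$. The vehicle moves diagonally at height $1$ to the point above the site $(0,0)$, descends, and determines the type of that site. By symmetry, assume that it is $q$-right. The vehicle then climbs back to height $1$, moves straight to the point above $(0,D)$, and descends again. These transfers take time at most $11$ and keep $b\leq-\mu$. During all lattice moves, $b\leq-1$.

If $(0,D)$ is $q$-right, its arrows lead to $(D+1,D)$. Otherwise, the fork-finding procedure with $p=(0,0)$ and $z=(0,D)$ gives a $q$-fork with nonnegative coordinates. By \eqref{extend}, we advance it until the sum of its coordinates is at least $D$. One of its two branches then leads to a site with both coordinates at least $D/2$.

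In either case the vehicle reaches a state with $\ell\leq\mu-\rho D/2=-\mu$. The lattice moves take total time at most $C\rho D\log^2D$. This is at most $1$ if $D=\lfloor M_1/(C'\log^2M_1)\rfloor$ for a sufficiently large absolute constant $C'$. Hence $P_{12}\leq-\mu\leq-1/(C\log^2M_1)$ for all $w\in\cW(M_1)$.
\end{proof}

\end{document}
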